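\documentclass{article}
\usepackage{times}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\G}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\bw}{\overline w}
\newcommand{\tail}{\overline\Phi}
\newcommand{\go}{\textsf{go}}
\newcommand{\st}{\textsf{stop}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Regret Exponent $1-1/H$ for Bayesian Deep Q-Networks\\ with Fixed Linear Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
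\maketitle

\begin{abstract}
Bayesian deep Q-networks (BDQN) explore by drawing the last layer of a Q-network from a Bayesian linear regression. The same draw also picks the action inside the double-Q target. We determine the regret exponent of this rule for every fixed horizon $H\ge2$, when the optimal Q-function is linear in $d$ fixed state-action features and the regression, with a fixed ridge, is refitted on all data after each episode. We construct a single finite MDP, with rewards in $[-1,1]$, on which the regret over $T$ episodes is $\Omega(T^{1-1/H}/\log T)$. This holds even if the sampling covariance of each step is inflated by its own factor, constant over the run and tuned to $T$. Conversely, a suitable inflation gives regret $\tO(d^3T^{1-1/H})$ whenever features and parameters are bounded and the noise is sub-Gaussian. Picking the target action with the regression mean restores the square root: the regret becomes $\tO(d^{H+1/2}\sqrt T)$, and $\tO(d^H\sqrt T)$ without noise. No inflation improves the last bound by more than logarithms when $d\gtrsim\log T$ and $T\ge d^{2H}$.
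\end{abstract}

\section{Introduction}

Thompson sampling is attractive in reinforcement learning (RL) because it is cheap: fit a value function, perturb it according to its uncertainty, and act greedily. In linear bandits this recipe has $\sqrt T$ regret once the perturbation is inflated enough \cite{AG13,AL17}. In a Markov decision process (MDP), the regression targets are themselves built from fitted and perturbed values. It is then unclear whether any inflation is enough.

Azizzadenesheli and Anandkumar \cite{AA18} consider episodic MDPs whose optimal Q-function is linear. They prove $\sqrt T$ bounds for exact posterior sampling and for an optimistic method, assuming that the collected data cover the optimal actions. They approximate both methods by one Gaussian sampler based on Bayesian linear regression (BLR), and combine it with double Q-learning \cite{HGS16} to obtain BDQN. They point to the $\sqrt d$ inflation used for bandits, and leave a guarantee for the sampler as future work.

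We determine how much of the $\sqrt T$ rate can be carried over to BDQN with fixed features. The answer depends on one line of the algorithm. BDQN evaluates the next state at the action preferred by the \emph{sampled} weights. We call this the sampled target, and compare it with the greedy target, which uses the action preferred by the mean. Table~\ref{tab:main} summarizes the results.

\begin{table}[ht]
\centering
\caption{Regret of Algorithm~\ref{alg:bdqn} under Assumption~\ref{asm:lin}, for fixed $H\ge2$ and a fixed ridge. Here $\sigma$ is the noise level. Upper bounds use a particular inflation, and lower bounds hold for every inflation. The last lower bound needs $d\gtrsim\log T$.}
\label{tab:main}
\smallskip
\begin{tabular}{l|c|c}
\toprule
Target action chosen by & Upper bound & Lower bound\\
\midrule
the sample (BDQN) & $\tO(d^3\,T^{1-1/H})$ & $\Omega(T^{1-1/H}/\log T)$\\
\midrule
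the mean & $\tO\big((1+\sigma\sqrt d)\,d^H\sqrt T\big)$ & $\widetilde\Omega(\min\{T,d^H\sqrt T\})$\\
\bottomrule
\end{tabular}
\end{table}

\noindent{\bf Contribution 1 -- A polynomial lower bound on one MDP:}
For each $H$ we give a finite MDP with at most two actions per state, deterministic transitions, and deterministic rewards in $[-1,1]$. On it, the sampled target has regret $\Omega(T^{1-1/H}/\log T)$ for every choice of per-step inflation factors. The MDP depends neither on $T$ nor on these factors. So from $H=3$ on, no such inflation gives BDQN a $\sqrt T$ guarantee.

\noindent{\bf Contribution 2 -- A guarantee with the same exponent:}
We prove regret $\tO(d^3T^{1-1/H})$ for an explicit choice of the factors. Beyond boundedness and sub-Gaussian noise, the only assumption is that the optimal Q-function is linear. The coverage condition of \cite{AA18} is not needed, because we show that the sampler produces the coverage itself.

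\noindent{\bf Contribution 3 -- A repair and its limit:}
With the greedy target, the same analysis gives $\sqrt T$ regret. Each step of the horizon then costs a factor $d$. We show that, for $d\gtrsim\log T$, no inflation reduces this factor by more than logarithms.

\noindent{\bf Comparison:}
The closest negative result is due to Janz et al.\ \cite{J19}. They show that samplers with independent symmetric perturbations can need $2^{H}$ episodes to find a reward, and they observe similar behavior for BDQN in experiments. For fixed $H$, that is an additive constant in the regret. Our obstruction changes the exponent of $T$. On the positive side, the guarantees for randomized value iteration in \cite{R19,Z20} need tabular or low-rank dynamics. We know of no earlier regret bound for a Gaussian sampler under linearity of the optimal Q-function alone.

\section{Linear Q-function}

\subsection{Preliminaries}

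We consider undiscounted episodic MDPs with horizon $H\ge2$, where the step $h\in[H]$ is part of the state. Initial states are independent draws from a distribution $P_0$. At step $h$ of episode $t$, the agent sees $x_t^h$, takes $a_t^h$ and receives $r_t^h$. We write $\phi_t^h=\phi(x_t^h,a_t^h)\in\R^d$.

The available actions may depend on the state, and their features form a compact set. Ties are broken by a fixed measurable rule. An episode that has ended stays in a state with zero feature and zero reward, and $x_t^{H+1}$ is always such a state. The optimal value functions are $Q^*$ and $V^*$.

\begin{assumption}\label{asm:lin}
At step $h$ we have $Q^*(x,a)=\phi(x,a)^\top\omega^{*h}$, with $\|\phi(x,a)\|_2\le1$ and $\|\omega^{*h}\|_2\le1$. The noise $\nu_t^h=r_t^h+V^*(x_t^{h+1})-Q^*(x_t^h,a_t^h)$ is conditionally $\sigma$-sub-Gaussian, with $0\le\sigma\le1$.
\end{assumption}

If $\pi_t$ is the policy of episode $t$, the regret is
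\[
\Reg_T=\E\sum_{t\le T}\big[V^*(x_t^1)-V^{\pi_t}(x_t^1)\big]=\E\sum_{t\le T}\sum_{h\le H}\big[V^*(x_t^h)-Q^*(x_t^h,a_t^h)\big].
\]

\subsection{BDQN with fixed features}

Consider BLR with likelihood variance $\sigma_\epsilon^2$ and a centered prior of variance $\sigma_\epsilon^2/\lambda$. Its mean is the ridge estimate, and its covariance is $\sigma_\epsilon^2$ times the inverse of the regularized Gram matrix. We fix arbitrary $\lambda,\sigma_\epsilon>0$. An \emph{inflation} replaces the multiplier $\sigma_\epsilon^2$ at step $h$ by a number $\beta_h\ge\sigma_\epsilon^2$. These numbers may depend on $T$ and $d$, and they stay constant during the run.

\begin{algorithm}[ht]
\caption{BDQN with fixed features}
\label{alg:bdqn}
\begin{algorithmic}[1]
\FOR{episode $t=1,2,\ldots$}
\FOR{$h\in[H]$}
\STATE For $i<t$, set $y_i=r_i^h+\phi(x_i^{h+1},\hat a_i)^\top\bw_{t-1}^{h+1}$ (just $r_i^h$ if $h=H$), where
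\[
\hat a_i=\begin{cases}\argmax_a\phi(x_i^{h+1},a)^\top w_{t-1}^{h+1}&\text{(sampled target)}\\ \argmax_a\phi(x_i^{h+1},a)^\top\bw_{t-1}^{h+1}&\text{(greedy target)}\end{cases}
\]
\STATE Set $\chi_t^h=\lambda I+\sum_{i<t}\phi_i^h{\phi_i^h}^\top$ and $\bw_t^h=(\chi_t^h)^{-1}\sum_{i<t}\phi_i^hy_i$
\STATE Set $w_t^h=\bw_t^h+\sqrt{\beta_h}\,(\chi_t^h)^{-1/2}g_t^h$ with a fresh $g_t^h\sim\mathcal N(0,I)$
\ENDFOR
\STATE Play the episode with $a_t^h=\argmax_a\phi(x_t^h,a)^\top w_t^h$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With the sampled target, Algorithm~\ref{alg:bdqn} is Algorithm~3 of \cite{AA18}, written for the state-action features of that paper's theory section. As there, the previous draw selects the target action and the previous mean serves as the target network. We freeze the features, keep the whole replay buffer, and refresh the regression and the draw once per episode.

\textbf{Regret analysis:}
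Put $L=4\log(edT)$. Throughout, $c$, $C$ and $K$ are positive constants that depend only on $H$, $\lambda$ and $\sigma_\epsilon$. The values of $c$ and $C$ may change from line to line. A tilde hides such constants and powers of $L$ whose exponents depend on $H$.

\begin{theorem}[Lower bound, sampled target]\label{thm:lower}
For every $H\ge2$ there is a finite MDP $M_H$ satisfying Assumption~\ref{asm:lin} with $d=2H+1$ and $\sigma=0$, with at most two actions per state and rewards in $[-1,1]$, such that the following holds. For every $T\ge2$ and every inflation, Algorithm~\ref{alg:bdqn} with the sampled target has
\[
\Reg_T\ \ge\ c\,\frac{T^{1-1/H}}{\log T}.
\]
\end{theorem}
\textit{See Appendix~\ref{app:lower} for the proof.}

\begin{theorem}[Upper bound, sampled target]\label{thm:upper}
Let $K$ be a large enough constant. Put $q=\min\{1,d^3T^{-1/H}\}$, $q_1=1$, and $q_h=q$ for $1<h<H$. Take
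\[
\beta_H=K(1+\sigma^2d)L^2,\qquad \beta_h=Kd^3L^5\beta_{h+1}/q_h\quad(h<H).
\]
Under Assumption~\ref{asm:lin}, Algorithm~\ref{alg:bdqn} with the sampled target has $\Reg_T=\tO(d^3\,T^{1-1/H})$.
\end{theorem}

\begin{theorem}[Upper bound, greedy target]\label{thm:greedy}
Let $K$ be a large enough constant, and take
\[
\beta_H=K(1+\sigma^2d)L^2,\qquad \beta_h=Kd^2L^3\beta_{h+1}\quad(h<H).
\]
Under Assumption~\ref{asm:lin}, Algorithm~\ref{alg:bdqn} with the greedy target has $\Reg_T=\tO\big((1+\sigma\sqrt d)\,d^H\sqrt T\big)$.
\end{theorem}
\textit{Appendix~\ref{app:upper} proves both theorems.} The proof also shows that, with high probability,
\[
\sum_{t\le T}\|\phi(x_t^h,\pi^*(x_t^h))\|^2_{(\chi_t^h)^{-1}}=\tO(d^2).
\]
So the coverage parameter $\rho_\lambda^h$, which \cite{AA18} assumes to be bounded, is $\tO(d)$ along these runs.

\begin{theorem}[Lower bound in the dimension]\label{thm:dim}
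If $d\ge CL$, there is an MDP satisfying Assumption~\ref{asm:lin} with $\sigma=0$ on which Algorithm~\ref{alg:bdqn}, with either target and any inflation, has
\[
\Reg_T\ \ge\ c\min\big\{T,\ (d/\sqrt L)^H\sqrt T\big\}.
\]
This MDP depends on $d$ and $T$ and has infinitely many actions.
\end{theorem}
\textit{See Appendix~\ref{app:dim} for the proof.}

\section{Hard Instances}\label{sec:hard}

\textbf{The MDP $M_H$:}
Let $\Delta=4^{-H}$, and let $e_0$ and $e_{j,s}$, for $j\in[H]$ and $s\in\{+,-\}$, be the standard basis of $\R^{2H+1}$. The MDP is a disjoint union of deterministic chains, all starting at step 1.

With probability $1/2$, an episode enters the \emph{calibration chain}. It has $H$ states, each with a single action of feature $e_0$. The reward is $1$ at step $H$ and $0$ before.

For each $j\in[H]$, \emph{gadget $j$} consists of two chains $x_{j,s}^1,\ldots,x_{j,s}^j$, one for each sign $s$. Each is entered with probability $1/(4H)$. Within the gadget, put $v_h=\Delta$ for $h<j$, $v_j=1$ and $v_{j+1}=0$. The state $x_{j,s}^h$ has two actions.
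\begin{itemize}
\item The action \st{} has feature $v_he_0$, pays $v_h$, and ends the episode.
\item The action \go{} pays $-v_{h+1}$ and moves to $x_{j,s}^{h+1}$, or ends the episode if $h=j$. Its feature is $e_{j,s}$ if $h\le j-2$, and $s\,e_{j,+}$ if $h\in\{j-1,j\}$.
\end{itemize}
By backward induction, $Q^*(x_{j,s}^h,\st)=v_h$ and $Q^*(x_{j,s}^h,\go)=0$. Hence Assumption~\ref{asm:lin} holds with $\omega^{*h}=e_0$ and $\sigma=0$, and every \go{} costs at least $\Delta$.

\textbf{Why it is hard:}
We first describe the mechanism informally. Suppose that the draw at step $j$ prefers \go{} in one chain, an event of some small probability $q$. At the next refit, every stored transition into that state gets a lower target. The two chains have opposite features at step $j-1$, so the fitted value of \go{} \emph{rises} in the other chain. This overestimate moves back one step per episode, and when it reaches step 1 it causes a mistake. The regret is therefore of order $qT$.

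These mistakes do little to reduce $q$. By the time the agent takes \go{} at step 1, the later steps have been refitted from other draws, and it stops. To take \go{} at step $j$, it needs the rare event in $j$ consecutive episodes. It takes about $\beta_j$ such plays to halve $q$, so $q^jT\approx\beta_j$. A large inflation at an earlier step $h$ supplies extra visits to step $j$, but it also raises $q$ in gadget $h$. Some gadget always has $q$ of order $T^{-1/H}$ or more, up to a logarithm.

\textbf{The MDP of Theorem~\ref{thm:dim}:}
Let $e_0$ be a unit vector and $m=d-1$. For a small constant $c_1$, put
\[
\Gamma=c_1m/\sqrt L,\qquad \alpha_h=\min\{1,\ \Gamma^{H+1-h}/\sqrt T\}.
\]
For each $h\in[H]$ there is a state $z^h$ at step $h$, where every action ends the episode. Its \emph{paying action} has feature $\alpha_he_0$ and reward $\alpha_h$. For every unit vector $u\perp e_0$, it also has an action with feature $u$ and reward $0$.

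The state $z^h$ is reached through a corridor of $h-1$ single-action states, each with feature $\alpha_he_0$ and reward $0$. The corridor is chosen uniformly at random. Again $\omega^{*h}=e_0$ and $\sigma=0$. The sphere of worthless actions keeps the sampler away from the paying action. Meanwhile the corridor makes the preceding step confident in a wrong value, which lets an action $\Gamma$ times more valuable hide there.

\section{Related Work}

Agrawal and Goyal \cite{AG13} and Abeille and Lazaric \cite{AL17} prove $\tO(d^{3/2}\sqrt T)$ regret for inflated linear Thompson sampling. From \cite{AL17} we borrow the use of convexity of the optimal value as a function of the parameter. Hamidi and Bayati \cite{HB20} show that the sampler can fail without inflation in high dimension. Inflation cures that failure, whereas Theorem~\ref{thm:lower} holds in fixed dimension and with inflation.

Randomized least-squares value iteration \cite{OVW16} passes each perturbation through a full backward sweep before acting. It has $\sqrt T$ regret in tabular \cite{R19} and low-rank \cite{Z20} MDPs. Osband et al.\ \cite{OAC18} and Janz et al.\ \cite{J19} explain why cheaper approximate posteriors can fail to explore deeply. It is also well known that drawing a new model at every step can make exploration wait for many independent draws to agree \cite{RVKOW18}. Theorem~\ref{thm:lower} uses a coincidence of that kind. BDQN draws only once per episode, and here the independent draws enter through the target network.

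Weisz, Amortila and Szepesv\'ari \cite{WAS21} show that a linear optimal Q-function does not allow a sample size polynomial in both $d$ and $H$. Wang, Wang and Kakade \cite{WWK21} extend this to online RL with a constant gap. These bounds apply to all algorithms, but they do not restrict the exponent of $T$ for fixed $d$ and $H$. The geometric scaling of values in Theorem~\ref{thm:dim} follows the idea of \cite{WAS21}. That paper also shows that $\tO(d^{H+1})$ simulator queries suffice for constant accuracy at fixed $H$. In contrast, Theorem~\ref{thm:dim} gives linear regret for the Gaussian sampler up to $T\approx(d^2/L)^H$.

\section{Conclusion}

With fixed features, a fixed ridge and a linear optimal Q-function, the best worst-case regret exponent that inflation can give BDQN is $1-1/H$. Selecting the target action with the mean lowers it to $1/2$.

Two gaps in the dimension remain. We do not claim that the factor $d^3$ in Theorem~\ref{thm:upper} is sharp, and with noise of constant size Theorems~\ref{thm:greedy} and~\ref{thm:dim} differ by one factor $\sqrt d$. Our lower bounds use state-action features, and we have not put them in the form of a shared state feature with one head per action. The MDP $M_H$ has signed rewards, while \cite{AA18} normalizes expected rewards to $[0,1]$. Learned features, subsampled buffers, and inflation that varies during the run are outside the theorems.

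\newpage
\appendix

\section{Lower and upper regret bounds, Proof of Theorems \ref{thm:lower}--\ref{thm:dim}}

\subsection{Modeling}

We generate a run from independent random variables: the initial states $x_t^1$, the Gaussian vectors $g_t^h$, and seeds $U_t^h$ that produce the reward and next state at step $h$ of episode $t$. Information moves forward within an episode, and backward by one step per episode. It is therefore useful to reveal the randomness along diagonals. Let $\G_u$ be the $\sigma$-field generated by the $x_t^1$ with $t\le u$ and the pairs $(g_t^h,U_t^h)$ with $t+h\le u$.

\begin{lemma}[Diagonal order]\label{lem:diag}
The state $x_t^h$ and the step-$h$ transitions of all episodes before $t$ are $\G_{t+h-1}$-measurable. The vector $g_t^h$ is independent of the pair $(\G_{t+h-1},\bw_t^h)$.
\end{lemma}

All lemmas are proved in Appendix~\ref{app:lemmas}. We write $\tail$ for the standard Gaussian upper tail and use four standard facts.
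\begin{itemize}
\item[(F1)] \cite[Theorem 1]{APS11} For each $h$, with probability at least $1-e^{-L}$, all $t\le T$ satisfy
\[
\Big\|\sum_{i<t}\phi_i^h\nu_i^h\Big\|^2_{(\chi_t^h)^{-1}}\le\sigma^2\big(2L+d\log(1+T/\lambda)\big).
\]
\item[(F2)] Put $Y_t^h=\|\phi_t^h\|^2_{(\chi_t^h)^{-1}}\le1/\lambda$. Then $\sum_{t\le T}\log(1+Y_t^h)\le d\log(1+T/\lambda)$, by the determinant argument of \cite[Lemma 11]{APS11}. Hence $\sum_{t\le T}Y_t^h\le CdL$.
\item[(F3)] Let $X_t\in[0,1]$ be adapted, with conditional means $p_t$. With probability at least $1-e^{-L}$, all $n$ satisfy $\sum_{t\le n}p_t\le2\sum_{t\le n}X_t+2L$. This is Ville's inequality for the supermartingale $\exp\sum_{t\le n}(p_t/2-X_t)$.
\item[(F4)] \cite[Lemma 1]{LM00} For $g\sim\mathcal N(0,I_d)$, we have $\Prob(\|g\|_2^2>d+2\sqrt{dL}+2L)\le e^{-L}$.
\end{itemize}

\subsection{Sampled target: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

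In the first episode all means vanish, so the regret is at least $\Delta/4$. It therefore suffices to treat large $T$. All limits below are as $T\to\infty$, uniformly in the inflation.

\paragraph{Choice of the gadget.}
Put $\varepsilon=T^{-1/H}$. Let $j$ be the smallest index with $\beta_j\ge\sigma_\epsilon^2\varepsilon^jT$. It exists because $\varepsilon^HT=1$. Thus
\begin{equation}\label{eq:j}
\beta_j\ge\sigma_\epsilon^2\varepsilon^jT,\qquad\beta_h<\sigma_\epsilon^2\varepsilon^hT\quad(h<j).
\end{equation}
From now on, \go{} refers to gadget $j$, and we write $x_s^h$ for $x_{j,s}^h$. In this proof, define $q$, $\kappa$ and $k_0$ by
\[
q=\varepsilon/\log T,\qquad\tail(\kappa)=q,\qquad k_0=\kappa^2\beta_j.
\]
Both $\kappa$ and $k_0$ tend to infinity. By the Mills ratio estimate,
\begin{equation}\label{eq:mills}
\tail\big(\sqrt{\kappa^2+u}\big)/q\to e^{-u/2}\quad\text{for every fixed }u\in\R.
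\end{equation}

\paragraph{The regressions.}
Every feature is a multiple of a basis vector. So the Gram matrices are diagonal, and the coordinates of each draw are conditionally independent.

Let $N_t$ be the number of calibration episodes before episode $t$, and let $b_t^h$ be the $e_0$ coordinate of $\bw_t^h$. Then
\[
b_t^h=\frac{N_t\,b_{t-1}^{h+1}+W}{\lambda+N_t+W},
\]
where $b^{H+1}=1$ and $W\ge0$ is the sum of the squared rewards of all earlier \st{} actions at step $h$, in any gadget. Hence $b_t^h\in[0,1]$ and $1-b_t^h\le\lambda/(\lambda+N_t)+(1-b_{t-1}^{h+1})$ for $t>1$. Since $N_{t-1}\ge N_t-1$, induction from step $H$ gives
\begin{equation}\label{eq:b}
0\le1-b_t^h\le C/(1+N_t).
\end{equation}

Let $F_t^s$ be the event that $w_t^j$ prefers \go{} at $x_s^j$, and put $F_t=F_t^+\cup F_t^-$. Let $m_t^h(s)=\phi(x_s^h,\go)^\top\bw_t^h$. At step $j$ all targets of \go{} are zero, so $m_t^j(s)=0$. At step $j-1$,
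\begin{equation}\label{eq:flip}
m_t^{j-1}(s)=\frac{n_sy_s-n_{-s}y_{-s}}{\lambda+n_++n_-},\qquad
y_s=\begin{cases}-1&\text{on }F_{t-1}^s,\\ b_{t-1}^j-1&\text{otherwise,}\end{cases}
\end{equation}
where $n_s$ counts the plays of \go{} at $x_s^{j-1}$ before episode $t$. At a step $h\le j-2$, with $n$ earlier plays of \go{} at $x_s^h$,
\begin{equation}\label{eq:pass}
m_t^h(s)=\frac n{n+\lambda}\,(v-\Delta),\qquad
v=\begin{cases}m_{t-1}^{h+1}(s)&\text{if $w_{t-1}^{h+1}$ prefers \go{} at }x_s^{h+1},\\ \Delta\,b_{t-1}^{h+1}&\text{otherwise.}\end{cases}
\end{equation}
In particular $|m_t^h(s)|\le1+H\Delta\le2$.

Let $k_t$ be the number of plays of \go{} at step $j$ before episode $t$. At $x_s^j$, the sampled value of \go{} has mean $0$ and variance $\beta_j/(\lambda+k_t)$. That of \st{} has mean $b_t^j$ and variance at most $\beta_j/(\lambda+N_t)$. So if $k_t\ge k_0$ and $N_t\ge k_0/4$, the probability of $F_t$ over the draw $g_t^j$ is at most
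\begin{equation}\label{eq:flag}
2\,\tail\left(\kappa\,\frac{1-C/N_t}{\sqrt{1+k_0/N_t}}\right).
\end{equation}
For large $T$, this is at most $2\tail(\kappa/3)$. If also $N_t\ge\kappa^2k_0$, it is at most $2\tail(\sqrt{\kappa^2-2})\le Cq$, by \eqref{eq:mills}.

\paragraph{Step 1: few plays happen without the rare event.}
For $h<j$, call a play of \go{} at step $h$ of episode $t$ \emph{free} if $F_{t-j+h}$ does not occur. Events with a nonpositive index are taken to be empty. We claim that the expected number of free plays at step $h$ in $T$ episodes is at most $C\beta_h\log T$.

Let $n^*=C'\beta_h\log T$ for a large constant $C'$. The expected number of episodes with $N_t<n^*$ is at most $2n^*+2$. At most $2n^*+2$ plays of \go{} at step $h$ use a coordinate that has been used fewer than $n^*$ times at that step.

Consider any other visit to $x_s^h$ at which $F_{t-j+h}$ has failed. By \eqref{eq:b} and \eqref{eq:flip}, we have $m_{t-j+h+1}^{j-1}(s)\le\Delta/4$. Applying \eqref{eq:pass} repeatedly gives $m_t^h(s)\le\Delta/4$. The mean value of \st{} is at least $3\Delta/4$, and the difference of the two sampled values has variance at most $2/(C'\log T)$. So \go{} is played with conditional probability at most $1/T$. The claim follows.

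\paragraph{Step 2: the last step is rarely played.}
Let $\tau$ be the first episode with $k_\tau\ge k_0$ and $N_\tau\ge\kappa^2k_0$. Call an episode $t\le T$ \emph{late} if $t\ge\tau+j$. Let $Z_h$ be the number of late episodes with a play of \go{} at step $h$. Let $Z_0\le T$ be the number of late episodes that enter the gadget.

By Lemma~\ref{lem:diag}, the event that episode $t$ is late and reaches step $h$ of the gadget belongs to $\G_{t+h-1}$. Put $t'=t-j+h$, so that $t'+j=t+h$. By the same lemma, $g_{t'}^j$ is independent of $(\G_{t+h-1},\bw_{t'}^j)$. If $t$ is late, then $t'\ge\tau$, and \eqref{eq:flag} gives $\Prob(F_{t'}\mid\G_{t+h-1})\le Cq$.

A play at a step $h<j$ is either free or accompanied by $F_{t'}$. A play at step $j$ always is. Therefore
\[
\E Z_h\le Cq\,\E Z_{h-1}+C\beta_h\log T\quad(h<j),\qquad\E Z_j\le Cq\,\E Z_{j-1}.
\]
Unrolling, and using \eqref{eq:j} and $q=\varepsilon/\log T$, we get
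\[
\E Z_j\le Cq^jT+C\sum_{h<j}q^{j-h}\beta_h\log T\le C\varepsilon^jT\le C\beta_j.
\]

It remains to count the plays at step $j$ that are not late. At most $k_0+1$ of them have $k_t<k_0$, and at most $H$ have $\tau\le t<\tau+j$. All others have $k_t\ge k_0$ and $N_t<\kappa^2k_0$.

With probability $1-o(1)$, at least a quarter of the first $\lceil k_0\rceil$ episodes are calibration episodes. In that case $k_t\ge k_0$ implies $N_t\ge k_0/4$. The expected number of episodes with $N_t<\kappa^2k_0$ is at most $2\kappa^2k_0+2$. So, by \eqref{eq:flag}, the expected number of plays with $k_t\ge k_0$ and $k_0/4\le N_t<\kappa^2k_0$ is at most
\[
(2\kappa^4\beta_j+2)\cdot2\tail(\kappa/3)\le C\beta_j.
\]
By Markov's inequality and $\beta_j\ge\sigma_\epsilon^2$, there is a constant $C_0$ such that, for large $T$,
\begin{equation}\label{eq:k}
\Prob\big(\lambda+k_T\le(\kappa^2+C_0)\beta_j\big)\ge3/4.
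\end{equation}

\paragraph{Step 3: the prior is outweighed.}
Fix an integer $n$. Consider a visit to $x_s^h$ at which the coordinate of \go{} has been used fewer than $n$ times at step $h$. The sampled value of \go{} exceeds $1$ with probability at least $\tail(3\sqrt{n+\lambda}/\sigma_\epsilon)$. Independently, that of \st{} is at most $1$ with probability at least $1/2$.

So if the number of visits to $x_s^h$ before episode $T/2$ tends to infinity in probability, then so does the number of uses of that coordinate. The visits to $x_s^1$ do tend to infinity. For $h\le j-2$, every use of the coordinate is followed by a visit to $x_s^{h+1}$. By induction, with probability $1-o(1)$, each coordinate of \go{} at each step $h<j$ is used at least $2\lambda+2$ times before episode $T/2$.

\paragraph{Step 4: the rare event causes a mistake.}
Fix $t\in[T/2,T-H]$. Consider the event that $\lambda+k_t\le(\kappa^2+C_0)\beta_j$, that $N_t\ge t/4$, and that the conclusion of Step 3 holds. It is determined before episode $t$, and by \eqref{eq:k} it has probability at least $1/2$. Condition on a history in this event. Choose $s$ with $n_s\ge n_{-s}$, or arbitrarily if $j=1$.

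Let $A$ and $B$ be the $e_{j,+}$ and $e_0$ coordinates of $w_t^j$, with standard deviations $s_A$ and $s_B$. Then $1/s_A\le\sqrt{\kappa^2+C_0}$. Also $s_B\le2s_A$, because $N_t\ge k_t/4$. With probability at least $1/3$ we have $B\in[b_t^j-s_B,b_t^j]$, and then $|B|\le\max\{1,s_B\}$. By independence and \eqref{eq:mills},
\[
\Prob(F_t^s\setminus F_t^{-s})\ \ge\ \Prob(sA>|B|)\ \ge\ \tfrac13\tail\big(\max\{1/s_A,2\}\big)\ \ge\ cq.
\]
If $j=1$, this event already says that $w_t^1$ prefers \go{} at an initial state.

Suppose that $j\ge2$ and that the event occurs. At the start of episode $t+1$ we have $n_{-s}\le n_s+1$ and $n_s\ge\lambda+1$. So \eqref{eq:flip} gives
\[
m_{t+1}^{j-1}(-s)\ \ge\ \frac{n_s}{\lambda+n_++n_-}-(1-b_t^j)\ \ge\ \frac13-o(1)\ \ge\ \frac14.
\]
Now suppose that $m_{t+i}^{j-i}(-s)\ge4^{-i}$ for some $1\le i\le j-1$. This exceeds the mean value of \st{}, which is at most $\Delta$. So $w_{t+i}^{j-i}$ prefers \go{} at $x_{-s}^{j-i}$ with conditional probability at least $1/2$. If it does and $i<j-1$, then \eqref{eq:pass} gives
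\[
m_{t+i+1}^{j-i-1}(-s)\ge\tfrac12(4^{-i}-\Delta)\ge4^{-i-1}.
\]

Thus, for every $j$, the draw $w_{t+j-1}^1$ prefers \go{} at an initial state of the gadget with probability at least $cq$. Independently, episode $t+j-1$ starts at that state with probability $1/(4H)$, and then it loses at least $\Delta$. Summing over $t$ gives $\Reg_T\ge cqT=cT^{1-1/H}/\log T$. \qed

\subsection{Upper bounds: Proof of Theorems~\ref{thm:upper} and~\ref{thm:greedy}}\label{app:upper}

Old transitions are relabelled with actions that may never have been played. We control the resulting errors by a quantity that decreases with time and is bounded by the exploration done when the transition was collected.

Fix a state $x$ at step $h$, and write $\omega=\omega^{*h}$ and $\beta=\beta_h$. Let $J(w)=\max_a\phi(x,a)^\top w$, so that $J(\omega)=V^*(x)$. Let $\phi^*$ be the feature of an optimal action. For $\chi\succeq\lambda I$, define
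\[
R(x,\chi)^2=\E\big(J(\omega+\xi)-J(\omega)\big)_+^2+\beta/T,\qquad\xi\sim\mathcal N(0,\beta\chi^{-1}).
\]

\begin{lemma}[One state]\label{lem:one}
The function $R(x,\chi)$ is nonincreasing in $\chi$, and $\beta\|\phi^*\|^2_{\chi^{-1}}\le2R(x,\chi)^2$. Suppose further that $\|\bw-\omega\|_\chi^2\le\beta/L$. Let $\hat\phi$ be the feature of the action preferred by $\bw+\xi$. Then
\begin{align}
R(x,\chi)^2&\le C\beta\big(dL\,\E\|\hat\phi\|^2_{\chi^{-1}}+1/T\big),\label{eq:pay}\\
\big(J(\bw)-V^*(x)\big)^2&\le C\,R(x,\chi)^2,\label{eq:gr}\\
\E\big(\hat\phi^\top\bw-V^*(x)\big)^2&\le C\,dL^2R(x,\chi)^2.\label{eq:sa}
\end{align}
\end{lemma}

\paragraph{Notation.}
For the greedy target, put $q=q_h=0$. For both targets, let
\[
\theta_t^h=\|\bw_t^h-\omega^{*h}\|_{\chi_t^h},\qquad
\cE_t^h=\{(\theta_t^h)^2\le\beta_h/L\},\qquad
D_t^h=\sum_{i\le t}R(x_i^h,\chi_i^h)^2.
\]
By convention, $\cE_0^h$ and $\cE_t^{H+1}$ always hold. By Lemma~\ref{lem:diag}, $D_t^h$ is $\G_{t+h-1}$-measurable and $Y_t^h$ is $\G_{t+h}$-measurable. Until the final substitution, the constants $C$ in this proof do not depend on $K$.

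Let $\Omega_0$ be the event that, for every $h$, the bound (F1) holds and
\begin{equation}\label{eq:W}
\sum_{t\le T}\E[Y_t^h\mid\G_{t+h-1}]\le CdL.
\end{equation}
By (F1), (F2), and (F3) applied to $\lambda Y_t^h$, we have $\Prob(\Omega_0)\ge1-2He^{-L}$.

Define events $\cA_t^h\in\G_{t+h-1}$ recursively. The event $\cA_t^h$ requires the inequality in (F1) at $(t,h)$. If $t>1$ and $h<H$, it also requires $\cA_{t-1}^{h+1}$ and
\[
D_{t-1}^{h+1}\le C_2d^2L^2\beta_{h+1},
\]
where the constant $C_2$ is fixed in Step 2.

\paragraph{Step 1: on $\cA_t^h$, the mean is usually accurate.}
The $i$-th target used for $\bw_t^h$ equals ${\phi_i^h}^\top\omega^{*h}+\nu_i^h+\delta_i$, where
\[
\delta_i=\phi(x_i^{h+1},\hat a_i)^\top\bw_{t-1}^{h+1}-V^*(x_i^{h+1})
\]
for $h<H$, and $\delta_i=0$ for $h=H$. Put $S_t^h=\sum_{i<t}\delta_i^2$. As in the proof of Lemma~1 of \cite{AA18},
\[
\chi_t^h(\bw_t^h-\omega^{*h})=\sum_{i<t}\phi_i^h\nu_i^h-\lambda\omega^{*h}+\sum_{i<t}\phi_i^h\delta_i,
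\qquad
\Big\|\sum_{i<t}\phi_i^h\delta_i\Big\|^2_{(\chi_t^h)^{-1}}\le S_t^h.
\]
So on $\cA_t^h$, for large $K$,
\begin{equation}\label{eq:theta}
(\theta_t^h)^2\le C(1+\sigma^2d)L+2S_t^h\le\beta_h/(2L)+2S_t^h.
\end{equation}
If $t=1$ or $h=H$, then $S_t^h=0$ and $\cE_t^h$ holds.

Otherwise, condition on $\G_{t+h-1}$ and $\bw_{t-1}^{h+1}$. By Lemma~\ref{lem:diag}, this fixes $\chi_{t-1}^{h+1}$ and the states $x_i^{h+1}$ for $i<t$, while $g_{t-1}^{h+1}$ remains standard Gaussian. On $\cE_{t-1}^{h+1}$, apply Lemma~\ref{lem:one} at each of these states, and use $R(x_i^{h+1},\chi_{t-1}^{h+1})\le R(x_i^{h+1},\chi_i^{h+1})$. On $\cA_t^h$ this gives
\begin{align*}
S_t^h\,\I(\cE_{t-1}^{h+1})&\le CC_2\,d^2L^2\beta_{h+1}&&\text{(greedy target)},\\
\E\big[S_t^h\,\I(\cE_{t-1}^{h+1})\mid\G_{t+h-1}\big]&\le CC_2\,d^3L^4\beta_{h+1}&&\text{(sampled target)}.
\end{align*}
For large $K$, the right sides are at most $\beta_h/(4L)$ and $q_h\beta_h/(8HL)$, respectively. Combine this with \eqref{eq:theta}, using Markov's inequality for the sampled target. For both targets, on $\cA_t^h$,
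\begin{equation}\label{eq:mom}
\Prob\big(\cE_{t-1}^{h+1}\setminus\cE_t^h\mid\G_{t+h-1}\big)\le\frac{q_h}{2H},\qquad
\E\big[(\theta_t^h)^2\,\I(\cE_{t-1}^{h+1})\mid\G_{t+h-1}\big]\le\beta_h.
\end{equation}
The second bound also holds when $t=1$ or $h=H$.

The event $\cA_t^h$ implies $\cA_{t-1}^{h+1}$, and both are conditioned on the same $\sigma$-field. So we may sum the first bound along the diagonal. On $\cA_t^h$, we obtain
\begin{equation}\label{eq:fail}
\Prob\big(\cE_t^h\text{ fails}\mid\G_{t+h-1}\big)\le\tfrac12,\qquad
\Prob\big(\cE_{t-1}^{h+1}\text{ fails}\mid\G_{t+h-1}\big)\le q.
\end{equation}
The second inequality uses only steps $2,\ldots,H$, which is why we may take $q_1=1$.

\paragraph{Step 2: on $\Omega_0$, every $\cA_t^h$ holds.}
On $\cE_t^h$, apply \eqref{eq:pay} conditionally on $(\G_{t+h-1},\bw_t^h)$. Then average over $\bw_t^h$. The quantity $R(x_t^h,\chi_t^h)$ is $\G_{t+h-1}$-measurable, so \eqref{eq:fail} gives, on $\cA_t^h$,
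\[
\tfrac12R(x_t^h,\chi_t^h)^2\le C\beta_h\big(dL\,\E[Y_t^h\mid\G_{t+h-1}]+1/T\big).
\]
Suppose that $\Omega_0$ holds, and that $\cA_t^h$ holds for all $t\le T$. Summing over $t$ and using \eqref{eq:W} gives
\begin{equation}\label{eq:D}
D_T^h\le C_2d^2L^2\beta_h.
\end{equation}
Here $C_2$ depends only on the constants in \eqref{eq:pay} and \eqref{eq:W}. This defines $C_2$, and $K$ is chosen afterwards.

On $\Omega_0$, all $\cA_t^H$ hold by (F1). If all $\cA_t^h$ hold, then \eqref{eq:D} and (F1) give all $\cA_t^{h-1}$. By induction, all these events and \eqref{eq:D} hold on $\Omega_0$ for every $h$.

\paragraph{Step 3: the regret.}
Fix $h$. Let $\phi_t^*$ be the feature of an optimal action at $x_t^h$, and put $Y_t^*=\|\phi_t^*\|^2_{(\chi_t^h)^{-1}}\le1/\lambda$. By Lemma~\ref{lem:one} and \eqref{eq:D}, we have $\sum_tY_t^*\le2C_2d^2L^2$ on $\Omega_0$. Hence $\E\sum_tY_t^*\le Cd^2L^2$.

The loss $\ell_t=V^*(x_t^h)-Q^*(x_t^h,a_t^h)$ is at most $2$. Since $w_t^h$ prefers $a_t^h$,
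\[
\ell_t\le(\phi_t^h-\phi_t^*)^\top(w_t^h-\omega^{*h})
\le\Big(\sqrt{Y_t^h}+\sqrt{Y_t^*}\Big)\theta_t^h+\sqrt{\beta_hY_t^h}\,\|g_t^h\|_2+\big|{\phi_t^*}^\top(w_t^h-\bw_t^h)\big|.
\]
The last term has second moment $\beta_h\E Y_t^*$, and $\E\|g_t^h\|_2^2=d$. Let $\mathcal B_t=\cA_t^h\cap\cE_{t-1}^{h+1}$. The Cauchy--Schwarz inequality, (F2) and \eqref{eq:mom} give
\[
\E\sum_{t\le T}\ell_t\,\I(\mathcal B_t)\le CdL\sqrt{\beta_hT}.
\]
By Step 2 and \eqref{eq:fail}, the event $\mathcal B_t$ fails with probability at most $2He^{-L}+q$. Summing over $h$ yields
\[
\Reg_T\le C\big(dL\sqrt{\beta_1T}+qT\big).
\]

For the greedy target, $q=0$ and $\beta_1=\tO\big((1+\sigma^2d)d^{2H-2}\big)$. This proves Theorem~\ref{thm:greedy}.

For the sampled target, the claim is trivial if $d^3\ge T^{1/H}$, since $\Reg_T\le2HT$. Otherwise $q=d^3T^{-1/H}$ and
\[
\beta_1=\tO\big(d^{3H-2}q^{-(H-2)}\big)=\tO\big(d^4T^{1-2/H}\big).
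\]
Both terms are then $\tO(d^3T^{1-1/H})$, which proves Theorem~\ref{thm:upper}. \qed

\subsection{Dimension: Proof of Theorem~\ref{thm:dim}}\label{app:dim}

We use the second MDP of Section~\ref{sec:hard}. As long as no paying action has been played, all observed rewards are zero. So all means $\bw_t^h$ are zero, under either target. We show that this lasts for $T$ episodes with high probability.

Let $N_t^h$ be the number of episodes before $t$ that went to $z^h$. By (F3), with probability at least $1-He^{-L}$,
\begin{equation}\label{eq:count}
t\le2HN_t^h+CL\quad\text{for all }t\text{ and }h.
\end{equation}

Consider a visit to $z^h$ in episode $t\le T$, before any paying action. The matrix $\chi_t^h$ is block diagonal. Its $e_0$ entry $s_0$ is at least $\lambda$, and it is at least $\lambda+\alpha_{h+1}^2N_t^{h+1}$ if $h<H$. Its other block has eigenvalues $s_1,\ldots,s_m$ with $\sum_{i=1}^ms_i\le m\lambda+t$. Let $g_0,\ldots,g_m$ be the coordinates of $g_t^h$ in a corresponding eigenbasis. Conditionally on the past, they are independent standard Gaussians.

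Divide all sampled values by $\sqrt{\beta_h}$. The paying action then has value $\alpha_hg_0/\sqrt{s_0}$. By Cauchy--Schwarz, the best other action has value
\[
\Big(\sum_{i=1}^m\frac{g_i^2}{s_i}\Big)^{1/2}\ \ge\ \frac{\sum_{i=1}^m|g_i|}{\sqrt{m\lambda+t}}.
\]
The sum $\sum_{i=1}^m|g_i|$ is $\sqrt m$-Lipschitz and has mean $m\sqrt{2/\pi}$. By Gaussian concentration, outside an event of probability $e^{-L}+e^{-m/25}$, we have $g_0\le\sqrt{2L}$ and $\sum_{i=1}^m|g_i|\ge m/2$. The paying action then loses, provided that
\begin{equation}\label{eq:mask}
8L\,\alpha_h^2(m\lambda+t)<m^2s_0.
\end{equation}

We take the constant in $d\ge CL$ large in terms of $c_1$, so that $\Gamma\ge1$. For $h<H$ we have $\alpha_h\le\min\{1,\Gamma\alpha_{h+1}\}$, and \eqref{eq:count} gives
\[
\alpha_h^2(m\lambda+t)\le m\lambda+CL+2H\Gamma^2\alpha_{h+1}^2N_t^{h+1}\le C(m+L+\Gamma^2)s_0.
\]
For $h=H$ the same final bound holds, because $\alpha_H^2t\le\Gamma^2$. The constant here does not depend on $c_1$. Since $L\Gamma^2=c_1^2m^2$, inequality \eqref{eq:mask} holds when $c_1$ is small and $m/L$ is large.

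So a paying action is played within $T$ episodes with probability at most
\[
He^{-L}+T(e^{-L}+e^{-m/25})\le1/(2H).
\]
Each episode starts at $z^1$ with probability $1/H$. It therefore loses $\alpha_1$ with probability at least $1/(2H)$. Hence $\Reg_T\ge\alpha_1T/(2H)$, which is the claim. \qed

\subsection{Proof of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
We prove three statements by induction on $(t,h)$ in lexicographic order:
\begin{itemize}
\item[(a)] $x_t^h$ is $\G_{t+h-1}$-measurable;
\item[(b)] $\bw_t^h$ is determined by $\G_{t+h-1}$ and the vectors $g_{t-i}^{h+i}$ with $i\ge1$;
\item[(c)] the transition at $(t,h)$ is $\G_{t+h}$-measurable.
\end{itemize}
Statement (a) holds by definition if $h=1$, and by (c) at $(t,h-1)$ otherwise.

The mean $\bw_t^h$ is computed from the step-$h$ transitions of earlier episodes, together with $\bw_{t-1}^{h+1}$, $\chi_{t-1}^{h+1}$ and $g_{t-1}^{h+1}$. By (c), those transitions and $\chi_{t-1}^{h+1}$ are $\G_{t+h-1}$-measurable. So (b) follows from (b) at $(t-1,h+1)$.

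The transition at $(t,h)$ is a function of $x_t^h$, $\bw_t^h$, $\chi_t^h$, $g_t^h$ and $U_t^h$, which gives (c). Finally, $g_t^h$ is independent of all the variables named in (b).
\end{proof}

For Lemma~\ref{lem:one} we need to compare nearby Gaussian distributions.

\begin{lemma}[Shift and dilation]\label{lem:shift}
Let $g\sim\mathcal N(0,I_d)$ and $g'=(1+\eta)g+z$, where $0\le\eta\le1/(\sqrt d\,L)$ and $\|z\|_2\le2/\sqrt L$. If $F$ is measurable and $0\le F(y)\le M(1+\|y\|_2^2)$, then
\[
\E F(g')\le C\big(\E F(g)+M/T\big).
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be the density of $g'$ divided by the density of $g$. Then
\[
\log\Lambda(g')=\Big(\eta+\frac{\eta^2}2\Big)(\|g\|_2^2-d)+d\Big(\eta+\frac{\eta^2}2-\log(1+\eta)\Big)+(1+\eta)z^\top g+\frac{\|z\|_2^2}2.
\]
By (F4) and the Gaussian tail bound, with probability at least $1-2e^{-L}$ we have $\|g\|_2^2-d\le4\sqrt d\,L$ and $z^\top g\le\|z\|_2\sqrt{2L}$. The four terms are then at most $6$, $1$, $6$ and $1$.

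The event $\{\Lambda(g')\le e^{14}\}$ contributes at most $e^{14}\E F(g)$ to $\E F(g')$. By Cauchy--Schwarz, its complement contributes at most $CMd\,e^{-L/2}\le CM/T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Write $R=R(x,\chi)$, and define
\[
\psi(y)=\big(J(\omega+y)-J(\omega)\big)_+,\qquad f(y)=J(\omega+y)-{\phi^*}^\top(\omega+y).
\]
Both functions are convex, nonnegative and $2$-Lipschitz, and both vanish at $0$.

If $\chi\preceq\chi'$, then $\mathcal N(0,\beta\chi^{-1})$ is obtained from $\mathcal N(0,\beta\chi'^{-1})$ by adding independent centered noise. Since $\psi^2$ is convex, Jensen's inequality gives the monotonicity.

Next, $\psi(\xi)\ge({\phi^*}^\top\xi)_+$, so $\beta\|\phi^*\|^2_{\chi^{-1}}\le2R^2$. Also $f(\xi)\le\psi(\xi)+|{\phi^*}^\top\xi|$, so $\E f(\xi)^2\le6R^2$.

Now put $\mu=\bw-\omega$, $\zeta=\mu+\xi$ and $\eta=1/(\sqrt d\,L)$. Write $\xi=\sqrt\beta\,\chi^{-1/2}g$ and $\mu=\sqrt\beta\,\chi^{-1/2}z$, so that $\|z\|_2\le1/\sqrt L$. Lemma~\ref{lem:shift}, with $F(y)=f(\sqrt\beta\,\chi^{-1/2}y)^2$ and $M=4\beta/\lambda$, gives
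\begin{equation}\label{eq:f}
\E f(\zeta)^2+\E f(\zeta+\mu)^2+\E f(\zeta-\mu)^2+\E f\big((1+\eta)\zeta\big)^2\le CR^2.
\end{equation}
We also have $({\phi^*}^\top\mu)^2\le\beta\|\phi^*\|^2_{\chi^{-1}}\le2R^2$.

\emph{Proof of \eqref{eq:pay}.}
Apply Lemma~\ref{lem:shift} to $F(y)=\psi\big(\sqrt\beta\,\chi^{-1/2}(y+z)\big)^2$, with shift $-z$ and no dilation. This gives $R^2\le C(\E\psi(\zeta)^2+\beta/T)$. Since $J(\omega+\zeta)=\hat\phi^\top(\omega+\zeta)$ and $\hat\phi^\top\omega\le J(\omega)$,
\[
\psi(\zeta)^2\le(\hat\phi^\top\zeta)^2\le\beta\|\hat\phi\|^2_{\chi^{-1}}\|g+z\|_2^2.
\]
By (F4), $\|g+z\|_2^2\le CdL$ outside an event of probability $e^{-L}$. By Cauchy--Schwarz, that event contributes at most $C\beta d\,e^{-L/2}\le C\beta/T$.

\emph{Proof of \eqref{eq:gr}.}
We have $J(\bw)-V^*(x)=f(\mu)+{\phi^*}^\top\mu$. By Jensen's inequality, $0\le f(\mu)\le\E f(\zeta)$. Now use \eqref{eq:f}.

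\emph{Proof of \eqref{eq:sa}.}
The vector $p=\hat\phi-\phi^*$ is a subgradient of $f$ at $\zeta$. Since $f\ge0$, we have $p^\top y\le f(\zeta+y)$ for all $y$. Taking $y=\pm\mu$ gives
\[
|p^\top\mu|\le f(\zeta+\mu)+f(\zeta-\mu).
\]
Moreover $p^\top\omega\le0\le p^\top(\omega+\zeta)$. Taking $y=\eta\zeta$ therefore gives
\[
|p^\top\omega|\le p^\top\zeta\le f\big((1+\eta)\zeta\big)/\eta.
\]
Finally, $\hat\phi^\top\bw-V^*(x)=p^\top\omega+p^\top\mu+{\phi^*}^\top\mu$. Square this identity, take expectations, and use \eqref{eq:f} with $\eta^{-2}=dL^2$.
\end{proof}

\end{document}
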